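\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\dd}[2]{\langle #1,#2\rangle}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{Mixed Optimization without Smoothness:\\ An $O(1/T)$ Rate Takes $\Theta(T^2)$ Full Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

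\begin{abstract}
For smooth convex losses, $T$ sampled loss functions and $O(\ln T)$ full gradients suffice for an optimization error of $O(1/T)$. For Lipschitz convex losses, the subgradient method reaches the same error with $T^2$ full gradients and no samples. We show that in high dimension the samples cannot reduce this number by more than a constant factor. Every randomized first-order algorithm that uses $m$ full gradients and $T$ sampled losses has error $\Omega\big((m+T\sqrt m)^{-1/2}\big)$. This holds even if the algorithm stores the sampled losses and evaluates their gradients any prescribed number of times. The bound is tight for all $T\le\sqrt m$, and it improves on the bound $\Omega(1/\sqrt{mT})$ given by the standard direct-sum argument. The proof constructs fixed convex losses that read from a query point which samples were used to compute it, and that make those samples useless from then on.
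\end{abstract}

\section{Introduction}

Empirical risk minimization asks for a solution of
\begin{equation}\label{eq:problem}
\min_{\w\in\W}\ \cG(\w):=\frac1n\sum_{i=1}^n g_i(\w),
\end{equation}
where the losses $g_i$ are convex and $\W\subset\R^d$ is a bounded convex set. Mahdavi and Jin~\cite{mixedgrad} proposed \emph{mixed optimization}, in which an algorithm for~\eqref{eq:problem} has two sources of information:
\begin{itemize}
\item a stochastic oracle $\cO_s$, called $T$ times, which supplies a randomly chosen loss $g_i$;
\item a full gradient oracle $\cO_f$, called $m$ times, which supplies $\nabla\cG(\w)$ at a point $\w\in\W$.
\end{itemize}
Their message is that for smooth losses a few calls to $\cO_f$ go a long way: $m=O(\ln T)$ of them improve the stochastic rate from $O(1/\sqrt T)$ to $O(1/T)$, in any dimension. Their table of rates leaves the entry for Lipschitz losses empty.

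A lower bound for this entry must deal with a special feature of their model. The oracle $\cO_s$ returns a \emph{function}, whose gradient the algorithm can evaluate at several points. Lower bounds that count gradient evaluations therefore do not limit what $T$ samples can do. For smooth losses, returning to old samples is known to save a polynomial factor~\cite{reuse}.

The standard way to handle unlimited reuse is a direct sum. One gives each of $2T$ losses its own copy of the hard function of Nemirovsky and Yudin~\cite{ny}, on its own coordinates. Half of the copies are never sampled, so the error is $\Omega(1/\sqrt{mT})$. This leaves open the possibility that the two budgets multiply, as if every full gradient made the $T$ samples fresh again. We ask:

\begin{quote}
\emph{Without smoothness, how many full gradients does a first-order method need to reach error $O(1/T)$, if it may reuse its $T$ samples as often as it likes?}
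\end{quote}

The answer is $\Theta(T^2)$, the same as with no samples (Table~\ref{tab}). More generally, for $L$-Lipschitz losses on a ball of radius $R$ we prove the lower bound
\[
\frac{LR}{256\sqrt{m+T\sqrt m}}.
\]
Thus the two budgets do not multiply: one reusable sample is worth at most $O(\sqrt m)$ full gradients. The hard instance has only $O(T+\sqrt m)$ losses. So when $T$ is of order $\sqrt m$, the algorithm has free gradient access to a constant fraction of the data, and it still does no better than the subgradient method, up to a constant factor.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|l|}
\hline
\textbf{Losses} & \textbf{Calls to $\cO_f$} & \textbf{Source}\\
\hline\hline
Smooth & $O(\ln T)$, later $O(\ln\ln T)$ & \cite{mixedgrad}, \cite{vrada}\\
\hline
Lipschitz & $O(T^2)$ & subgradient method~\cite{ny}\\
Lipschitz & $\Omega(T)$ & direct sum\\
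Lipschitz & $\Omega(T^2)$ & \textbf{this paper}\\
\hline
\end{tabular}
\caption{The number of full gradients with which a first-order method reaches error $O(1/T)$ from $T$ reusable samples, uniformly in the dimension.}
\label{tab}
\end{table}

\paragraph{Outline} Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:construction} constructs the hard losses and states the main result, which is proved in Section~\ref{sec:analysis}. Section~\ref{sec:conclusion} lists what remains open. The Appendix proves three supporting lemmas.

\section{Related Work}\label{sec:related}

\paragraph{Mixed Optimization and Sample Reuse}
Correcting stochastic gradients with an occasional full gradient is the idea behind \textsc{MixedGrad}~\cite{mixedgrad} and SVRG~\cite{svrg}. Song, Jiang and Ma~\cite{vrada} shorten the initial phase of such methods to a doubly logarithmic number of full gradients. The work closest to ours is that of Jin, Karmarkar, Sidford and Wang~\cite{reuse}. In their batch-sample model, one sample query gives access to $\nabla g_i$ at all future points. For $\beta$-smooth losses with a $\mu$-strongly convex average, they show that $\widetilde O(\sqrt{\alpha/\mu})$ full gradients and $\widetilde O(\beta/\alpha)$ samples suffice, for any $\alpha\ge\mu$. Hence $T$ samples can cut the number of full gradients by a factor of about $\sqrt T$. Our lower bound holds in their model and shows that the saving can disappear without smoothness. Variance reduction has also been extended to H\"older-smooth losses~\cite{universal}, and to nonsmooth losses with additional structure and proximal access~\cite{vrpda}.

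\paragraph{Lower Bounds}
Woodworth and Srebro~\cite{ws} bound the total number of gradient and proximal queries to the components of a finite sum. Arjevani and Shamir~\cite{as} bound the number of communication rounds when local computation is free. We know of no published bound for Lipschitz losses and reusable random samples that goes beyond the direct sum. We use two classical tools: a maximum of affine functions with staggered offsets~\cite{ny}, and a random rotation that keeps an algorithm close to the span of the gradients it has seen~\cite{ws}.

\paragraph{Tracing a Sample}
Feldman~\cite{feldman} showed that exponentially many directions allow a convex loss to single out a training set. Later lower bounds for full-batch methods steer the iterate towards such a direction, or encode the training set in the iterate and decode it inside the loss~\cite{neverfull,strikes}. In adaptive data analysis, Hardt and Ullman~\cite{hu} and Steinke and Ullman~\cite{su} defeat a mechanism by repeatedly identifying sample points and excluding them from later queries. We borrow both ideas. The new difficulty is that there is no interactive adversary. The identification and the exclusion must be carried out by convex functions that are fixed before the sample is drawn, against an algorithm that can probe those functions and also receives exact full gradients.

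\section{Preliminaries}\label{sec:prelim}

Unmarked norms are Euclidean, and $[n]=\{1,\dots,n\}$. The domain $\W$ is the ball of radius $R$ about the origin. We write $\nabla g_i$ for a fixed measurable selection of subgradients and $\nabla\cG$ for the average of the $\nabla g_i$.

\begin{definition}[First-order mixed algorithm]\label{def:alg}
An $(m,T,N)$-algorithm is a measurable randomized procedure that, in any adaptive order,
\begin{enumerate}
\item draws at most $T$ independent uniform indices from $[n]$;
\item makes at most $m$ full calls, each returning $\nabla\cG(\w)$ at a chosen $\w\in\W$;
\item makes at most $N$ sample evaluations, each returning $\nabla g_i(\w)$ for a previously drawn $i$ and a chosen $\w\in\W$.
\end{enumerate}
It then outputs a point $\widehat\w\in\W$. Each answer to a full call or sample evaluation may be accompanied by $B$ bits of arbitrary information about the instance.
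\end{definition}

Gradients are exact, and computation and memory are unrestricted. The queries need not lie in the span of earlier answers. The extra bits can, for example, give function values to any prescribed precision. The numbers $N$ and $B$ are arbitrary and affect only the dimension of the hard instance. The definition does not give the algorithm exact function values or an explicit formula for a sampled loss.

\section{Losses That Trace Their Samples}\label{sec:construction}

We first describe the idea. There are $n$ losses, and each has $n$ stages. To pass stage $l$, loss $i$ needs the iterate to move against its own direction $\bu_{l,i}$. A full gradient at this stage contains the useful vector $\frac1n\sum_i\bu_{l,i}$, of norm $1/\sqrt n$. It also contains a unit vector shared by the losses, which we call a \emph{mask}. Averaging the masks away takes $\Omega(n)$ full calls. Alternatively, one sampled loss that carries the same mask can be used to subtract it.

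We make the second option available only once per sample. Every gradient of loss $i$ carries a private \emph{tag}. If sample $i$ is used to subtract a mask, its tag has an unusual coefficient in later query points. The losses detect this, and later masks are missing from loss $i$. Each stage then costs either $\Omega(n)$ full calls or a new sample. With $n/4$ samples, $\Omega(n^2)$ full calls are needed.

\paragraph{Parameters}
Fix an integer $k\ge1$, put $n=8k$, and fix $0<\eps\le1/n$. Let
\begin{equation}\label{eq:params}
Q=k^2+N+1,\qquad M=n^2Q,\qquad \Delta=\frac{\eps}{8n},\qquad \gamma=\frac{\Delta}{7M},\qquad \eta=\frac{\gamma}{32M}.
\end{equation}
Three more positive numbers $\rho,\tau,\delta$ will be chosen in Lemma~\ref{lem:generic}, subject to
\begin{equation}\label{eq:small}
\rho\le\gamma/2,\qquad 4\tau Q<\eta\gamma\rho,\qquad \delta\le\gamma .
\end{equation}

\paragraph{Pieces}
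Each loss will be a maximum of affine functions indexed by a finite set $\cP=\cP_1\cup\dots\cup\cP_Q$ of \emph{pieces}, defined recursively. Write $\cP_{<D}=\bigcup_{D'<D}\cP_{D'}$. The set $\cP_D$ consists of all tuples $p=(D,l,c,\pi)$ with
\begin{itemize}
\item \emph{depth} $D$ and \emph{stage} $l\in[n]$;
\item a \emph{record} $c:\cP_{<D}\times[n]\to\gamma\Z$ with $\|c\|\le2$, which we extend by zero to $\cP\times[n]$;
\item a \emph{pointer} $\pi$, which is either empty or a pair $(\sigma,q)$, where $\sigma\in\{-1,1\}$ and $q\in\cP_{<D}$ has stage $l$.
\end{itemize}
An index $j$ \emph{dissents on $q$} in the record $c$ if $c(q,j)\ne c(q,j')$ for more than $n/2$ indices $j'$. The set $H(p)\subseteq[n]$ of indices \emph{excluded} from $p$ is the union of
\begin{itemize}
\item the set $H(q)$ and the set of dissenters on $q$, for every $q$ with $c(q,\cdot)\not\equiv0$;
\item the set $H(q)$, if $p$ points to $q$.
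\end{itemize}

\paragraph{Vectors}
Let $\R^K$ have an orthonormal basis made of the vectors $\bu_{l,i}$, the masks $\bv_p$ and the tags $\be_{p,i}$, for $l,i\in[n]$ and $p\in\cP$. For $p=(D,l,c,\pi)$ define
\begin{align}
\br_{p,i}&=\be_{p,i}+\one[i\notin H(p)]\,\bv_p,\nonumber\\
\g_{p,i}&=\bu_{l,i}+\br_{p,i}+\frac\sigma2\,\br_{q,i}+\eta\sum_{q',j}c(q',j)\,\be_{q',j}.\label{eq:g}
\end{align}
Here $\pi=(\sigma,q)$, and the third term is omitted if $\pi$ is empty. The pointer penalizes movement along old masks. We have $\|\g_{p,i}\|\le\sqrt{7/2}+2\eta\le2$.

\paragraph{Losses}
Draw $\zeta$ and $\xi_p$, $p\in\cP$, independently and uniformly from $[0,1/2]$. Set
\begin{align}
\theta_p&=\tau\big(D+\xi_p+2Q\cdot\one[\pi\text{ is not empty}]\big)\in[0,4\tau Q],\nonumber\\
\phi_{p,i}(\z)&=\dd{\g_{p,i}}{\z}-l\Delta-\eta\Big(\tfrac12\|c\|^2+\zeta\gamma\|c\|_1\Big)-\theta_p.\label{eq:phi}
\end{align}
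The terms involving $c$ are largest when $c$ is a rounding of the tag coordinates of $\z$. This is how a convex function reads the query. Finally, draw an independent, uniformly random $d\times K$ matrix $U$ with orthonormal columns, and let
\begin{equation}\label{eq:f}
f_i(\w)=\max\Big\{-\eps,\ \max_{p\in\cP}\phi_{p,i}(U^\top\w)\Big\},\qquad i\in[n].
\end{equation}
The \emph{active} term of $f_i$ at $\w$ is the first maximizer in a fixed order, and $\nabla f_i(\w)$ is its gradient. Each $f_i$ is convex and $2$-Lipschitz. All of them attain their minimum $-\eps$ at the point $-\eps U\sum_{l,i}\bu_{l,i}$, whose norm is $n\eps$.

Independent copies of these losses give our main result.

\begin{thm}\label{thm:main}
Let $m,T\ge1$ and $N,B\ge0$ be integers, and let $L,R>0$. There is a dimension in which the following holds. For every $(m,T,N)$-algorithm there is an instance of~\eqref{eq:problem} with at most $8(T+\lceil\sqrt m\rceil)$ convex $L$-Lipschitz losses on which
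\[
\E\,\cG(\widehat\w)-\min_{\w\in\W}\cG(\w)\ \ge\ \frac{LR}{256\sqrt{m+T\sqrt m}}.
\]
\end{thm}

The projected subgradient method has error at most $LR/\sqrt m$ after $m$ full calls~\cite{ny}. Comparing the two bounds gives the following.

\begin{cor}\label{cor}
Uniformly in the dimension, and for all $N$ and $B$:
\begin{enumerate}
\item If $T\le\sqrt m$, the minimax error is $\Theta(LR/\sqrt m)$.
\item For any constant $C\ge1$, error $CLR/T$ requires $m\ge T^2/\big(4(256C)^4\big)$ full calls, and $m=T^2$ full calls suffice.
\end{enumerate}
\end{cor}

For the second part, Theorem~\ref{thm:main} forces one of $m$ and $T\sqrt m$ to be at least $T^2/\big(2(256C)^2\big)$.

\section{Lower Bound Analysis}\label{sec:analysis}

The main step concerns one copy of the construction and a fixed set of samples.

\begin{thm}\label{thm:block}
There are $\rho,\tau,\delta$ and $d$, depending only on $k,\eps,N,B$, with the following property. Let $S\subset[n]$ with $|S|\le2k$. Consider a deterministic algorithm that makes at most $k^2$ full calls to $\frac1n\sum_if_i$ and at most $N$ evaluations of gradients $\nabla f_i$ with $i\in S$, receiving $B$ extra bits each time. Suppose its queries and its output $\widehat\w$ lie in the unit ball. Then, with probability at least $1/2$,
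\[
\frac1n\sum_{i=1}^nf_i(\widehat\w)\ge-\frac\eps2.
\]
\end{thm}

We first deduce Theorem~\ref{thm:main} from this statement.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k=\lceil\sqrt m\rceil$, $\Gamma=\lceil T/k\rceil$ and $\eps=1/(8k\sqrt\Gamma)$. Take $\Gamma$ independent copies $(f^b_i)_{i\le 8k}$, $b\in[\Gamma]$, of~\eqref{eq:f}. For $\w=(\w^1,\dots,\w^\Gamma)\in(\R^d)^\Gamma$ define
\[
g_{b,i}(\w)=\frac{LR}2\,f^b_i(\w^b/R).
\]
These $8k\Gamma\le8(T+k)$ losses are convex and $L$-Lipschitz. They attain their minimum $-LR\eps/2$ at a common point of norm $8k\eps\sqrt\Gamma R=R$.

Draw the $T$ indices in advance and fix a block $b$. The expected number of indices in this block is at most $k$. So, with probability at least $1/2$, there are at most $2k$ of them. Condition on such indices, on the random seed of the algorithm, and on all other blocks. What remains is an algorithm for block $b$ as in Theorem~\ref{thm:block}. Hence, with overall probability at least $1/4$, the average of the $f_i^b$ at the output exceeds its minimum by at least $\eps/2$. This excess is never negative, so the expected error on the random instance is at least
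\[
\frac{LR}{2}\cdot\frac\eps8=\frac{LR}{128\sqrt{k^2\Gamma}}.
\]
Finally, $k^2\Gamma\le k^2+kT\le4(m+T\sqrt m)$, and some realization of the instance attains the bound.
\end{proof}

The proof also covers algorithms that choose their $T$ indices adaptively, as in~\cite{reuse}. After a uniformly random relabeling of the losses, the chosen losses form a uniform sample without replacement, which can again be drawn in advance. (In this variant the extra bits must not depend on the labeling, as is the case for function values.)

\subsection{Proof of Theorem~\ref{thm:block}}

Number the query points $\w_1,\w_2,\dots$ and count the output as the last one, so that there are at most $Q$. We track what the algorithm may have learned as follows.

A pair $(p,i)$ is \emph{observed} at query $t$ if $p$ is active for $f_i$ at $\w_t$, and either $i\in S$ or the query is a full call. Let $V_t\subseteq\R^K$ be the span of
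\begin{itemize}
\item the vectors $\g_{p,i}$ with $i\in S$ and $(p,i)$ observed before query $t$;
\item for each earlier full call, the sum of $\g_{p,j}$ over the pairs with $j\notin S$ observed at that call.
\end{itemize}
All gradients received before query $t$ lie in $UV_t$. Let $\z_t$ be the orthogonal projection of $U^\top\w_t$ onto $V_t$, so that $\|\z_t\|\le1$.

For $y\in\R$, let $[y]$ be a maximizer of $a\mapsto ay-a^2/2-\zeta\gamma|a|$ over $a\in\gamma\Z$. The maximizer changes when $|y|$ crosses a threshold $(j+\frac12+\zeta)\gamma$, $j=0,1,\dots$. Therefore
\begin{equation}\label{eq:round}
|[y]-y|\le\gamma,\qquad |[y]|\le2|y|.
\end{equation}

The first lemma says that the algorithm stays close to $V_t$ and never finds a near tie. It is proved in the Appendix.

\begin{lemma}\label{lem:generic}
One can choose $\rho,\tau,\delta$ satisfying~\eqref{eq:small}, and then $d$, depending only on $k,\eps,N,B$, so that with probability at least $1/2$ the following hold for every $t$.
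\begin{enumerate}
\item[(G1)] $\|U^\top\w_t-\z_t\|\le\delta$.
\item[(G2)] For each $i$, the numbers $-\eps$ and $\phi_{p,i}(\z_t)$, $p\in\cP$, differ pairwise by more than $4\delta$.
\item[(G3)] For each tag coordinate $y$ of $\z_t$, the maximizer $[y]$ beats every other $a\in\gamma\Z$ by at least $\gamma\rho$.
\end{enumerate}
\end{lemma}

We work on this event from now on. By (G1), (G2) and $\|\g_{p,i}\|\le2$, the active term of $f_i$ at $\w_t$ is the unique largest term at $\z_t$.

At time $t$, that is, just before query $t$, we use the following terms.
\begin{itemize}
\item A piece $p$ is \emph{open} if some pair $(p,i)$ with $i\notin H(p)$ has been observed.
\item A pair $(p,i)$ is \emph{live} if it has been observed, or if $p$ is open and $i\notin H(p)$.
\item A stage is \emph{unpaid} if at most $k/2$ full calls have observed a pair $(p,j)$ with $p$ in that stage and $j\notin S$. We write $\nu_t(l)$ for the number of unpaid stages below $l$.
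\end{itemize}
Each query observes at most $n$ pieces, so there are at most $n^2Q=M$ live pairs. The number $\nu_t(l)$ is nonincreasing in $t$. If $(p,i)$ is live and $i\notin H(p)$, then $p$ is open.

We prove three statements by induction on $t$.
\begin{enumerate}
\item[(I1)] If $(p,i)$ is live, then $p$ has depth less than $t$ and $H(p)\subseteq S$. Its record $c$ is supported on live pairs, and $c(q,j)$ does not depend on $j\notin S$. If $p$ points to $q$, then $(q,i)$ is live.
\item[(I2)] At every earlier query, all $f_j$ with $j\notin S$ had the same active term.
\item[(I3)] Every open piece $p$ of stage $l$ satisfies $|H(p)|\ge\nu_t(l)$.
\end{enumerate}
They are vacuous for $t=1$. Assume them at time $t$, and write $\z=\z_t$ and $y_{q,j}=\dd{\be_{q,j}}{\z}$.

By (I1) and~\eqref{eq:g}, the vectors spanning $V_t$ involve tags only of live pairs, and masks only of open pieces. Hence
\begin{equation}\label{eq:dead}
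y_{q,j}=\dd{\br_{q,j}}{\z}=0\ \text{ if $(q,j)$ is not live},\qquad
\dd{\bv_q}{\z}=0\ \text{ if $q$ is not open}.
\end{equation}
By (I1) and (I2), each spanning vector treats all indices outside $S$ alike. Hence
\begin{equation}\label{eq:sym}
\dd{\bu_{l,j}}{\z}\ \text{ and }\ y_{q,j}\ \text{ do not depend on $j\notin S$}.
\end{equation}

The next lemma shows that the tag coordinates control all the others.

\begin{lemma}\label{lem:tags}
There are numbers $\hat y_{q,j}$ with $\|y-\hat y\|_1\le\gamma/4$ such that:
\begin{enumerate}
\item[(a)] $|\dd{\bu_{l,j}}{\z}|\le2\sum_{q\text{ of stage }l}|\hat y_{q,j}|$ for all $l$ and $j$;
\item[(b)] $\dd{\bv_q}{\z}=\sum_{j\notin H(q)}\hat y_{q,j}$ for all $q$;
\item[(c)] for $j\notin S$, an unpaid stage contains at most $k$ pieces $q$ with $\hat y_{q,j}\ne0$.
\end{enumerate}
\end{lemma}

Let $c^*(q,j)=[y_{q,j}]$. By~\eqref{eq:round}--\eqref{eq:sym}, $\|c^*\|\le2$, the support of $c^*$ consists of live pairs, and $c^*(q,j)$ does not depend on $j\notin S$. Define
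\[
\Psi(c)=\eta\Big(\dd{c}{y}-\tfrac12\|c\|^2-\zeta\gamma\|c\|_1\Big),\qquad
s_{l,i}=\dd{\bu_{l,i}}{\z}+\frac12\max_{q\text{ of stage }l}|\dd{\br_{q,i}}{\z}|.
\]
Note that $\Psi(c^*)\ge\Psi(0)=0$. The following lemma identifies the pieces that can become active for the first time.

\begin{lemma}\label{lem:select}
Let $i,l\in[n]$.
\begin{enumerate}
\item[(a)] Some piece $p$ of stage $l$ has $\phi_{p,i}(\z)\ge s_{l,i}-l\Delta+\Psi(c^*)-\gamma$.
\item[(b)] Suppose that $p$ has stage $l$, that $p$ is active for $f_i$ at $\w_t$, and that $(p,i)$ is not live. Then $\phi_{p,i}(\z)\le s_{l,i}-l\Delta+\Psi(c^*)$. Moreover, $p$ has record $c^*$ and depth at most $t$, and if $p$ points to $q$, then $(q,i)$ is live.
\end{enumerate}
\end{lemma}

Lemmas~\ref{lem:tags} and~\ref{lem:select} are proved in the Appendix. We now come to the central step: passing an unpaid stage excludes one more sample.

\begin{lemma}\label{lem:progress}
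In the situation of Lemma~\ref{lem:select}(b), if $i\notin H(p)$, then $|H(p)|\ge\nu_t(l)$.
\end{lemma}

\begin{proof}
We may assume $l\ge2$. Since $p$ is active, Lemma~\ref{lem:select} gives
\begin{equation}\label{eq:gap}
s_{l,i}-s_{l-1,i}\ge\Delta-\gamma>6M\gamma .
\end{equation}
Call a piece $q$ \emph{present} if $c^*(q,j)\ne0$ for some $j\notin H(q)$. Such a pair $(q,j)$ is live, so a present piece is open. Since $p$ has record $c^*$, a present piece also satisfies $H(q)\subseteq H(p)$, and in particular $i\notin H(q)$.

If $q$ is not present, then $c^*(q,i)=0$. This is immediate when $i\notin H(q)$. When $i\in H(q)$, a nonzero value would put $i$ in $H(p)$. So~\eqref{eq:round} and Lemma~\ref{lem:tags}(b) give
\begin{equation}\label{eq:absent}
|\dd{\br_{q,i}}{\z}|\le(n+2)\gamma\qquad\text{if $q$ is not present}.
\end{equation}
At most $M$ tag coordinates are nonzero. By~\eqref{eq:round} and Lemma~\ref{lem:tags}(a), every stage $l'$ therefore satisfies
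\begin{equation}\label{eq:u}
|\dd{\bu_{l',i}}{\z}|\le2\sum_{q\text{ present, of stage }l'}|c^*(q,i)|+(2M+1)\gamma .
\end{equation}
Since $2M+1+(n+2)/2\le3M$, a stage $l'$ with no present piece has $|s_{l',i}|\le3M\gamma$.

If stage $l$ has a present piece $q$, then $|H(p)|\ge|H(q)|\ge\nu_t(l)$ by (I3), and we are done. Otherwise~\eqref{eq:gap} gives
\begin{equation}\label{eq:passed}
s_{l-1,i}<-3M\gamma ,
\end{equation}
so stage $l-1$ has a present piece. This shows $|H(p)|\ge\nu_t(l-1)$, which suffices unless stage $l-1$ is unpaid.

Assume that it is unpaid. Suppose that some present $q$ of stage $l-1$ has a dissenter $j\notin H(q)$ in $c^*$. Then $H(p)\supseteq H(q)\cup\{j\}$, and
\[
|H(p)|\ge\nu_t(l-1)+1=\nu_t(l).
\]
It remains to rule out that there is no such dissenter.

Let $c_q$ be the common value of $c^*(q,j)$ for $j\notin S$. These indices form a strict majority, so the dissenters on $q$ are exactly the $j$ with $c^*(q,j)\ne c_q$. In the remaining case, every present $q$ of stage $l-1$ thus has $c^*(q,j)=c_q\ne0$ for all $j\notin H(q)$, including $j=i$. For $j\notin S$ this gives $|y_{q,j}|\ge\gamma/2$, and so $\hat y_{q,j}\ne0$. By Lemma~\ref{lem:tags}(c), stage $l-1$ has at most $k$ present pieces.

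Among them, choose $q$ with the largest $|c_q|$. By Lemma~\ref{lem:tags}(b), $\dd{\br_{q,i}}{\z}$ is within $(n+2)\gamma$ of $(n-|H(q)|+1)c_q$. Also $n-|H(q)|\ge n-|S|\ge6k$. Together with~\eqref{eq:u}, this gives
\[
s_{l-1,i}\ \ge\ -2k|c_q|-(2M+1)\gamma+\tfrac12\big(6k|c_q|-(n+2)\gamma\big)\ \ge\ -3M\gamma ,
\]
which contradicts~\eqref{eq:passed}.
\end{proof}

\paragraph{The induction step}
We start with (I2). If $q$ is open, then $H(q)\subseteq S$. If it is not, then $\dd{\bv_q}{\z}=0$. In both cases~\eqref{eq:sym} shows that $\dd{\br_{q,j}}{\z}$ does not depend on $j\notin S$. The same is then true of $\phi_{p,j}(\z)$ for every $p$. So these losses have the same unique largest term.

For (I1), let $(p,i)$ be observed at query $t$ and not live before. By Lemma~\ref{lem:select}(b), its depth, record and pointer are as required. No index outside $S$ dissents in $c^*$. Every piece $q$ from which $p$ inherits $H(q)$ belongs to a live pair, and so has $H(q)\subseteq S$. Hence $H(p)\subseteq S$.

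Any other newly live pair has the form $(p,j)$, with $(p,i)$ as above and $i,j\notin H(p)$. Only the pointer condition needs checking. If $p$ points to $q$, then $H(q)\subseteq H(p)$, so $i,j\notin H(q)$. As $(q,i)$ is live, $q$ is open, and thus $(q,j)$ is live.

Finally, a piece becomes open only when a pair $(p,i)$ with $i\notin H(p)$ that was not live is observed. Lemma~\ref{lem:progress} and $\nu_{t+1}\le\nu_t$ give (I3).

\paragraph{The output}
Let $\w_t=\widehat\w$. By (I2), each of the at most $k^2$ full calls counts towards at most one stage. So fewer than $2k$ stages are paid, and $\nu_t(n)\ge6k>|S|$. By (I1) and (I3), no piece of stage $n$ is open. For $j\notin S$, no pair $(q,j)$ with $q$ of stage $n$ is then live, and so $s_{n,j}=0$. Lemma~\ref{lem:select}(a) and (G1) give
\[
f_j(\widehat\w)\ge-n\Delta-\gamma-2\delta\ge-\eps/4\qquad(j\notin S).
\]
The other losses are at least $-\eps$ and make up at most a quarter of all losses. The average is therefore at least $-\eps/2$, which proves Theorem~\ref{thm:block}.\qed

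\section{Conclusions}\label{sec:conclusion}

For Lipschitz convex losses, a first-order method needs $\Theta(T^2)$ full gradients to reach the error $O(1/T)$ that mixed optimization attains with logarithmically many in the smooth case. Up to $\sqrt m$ samples, however often they are reused, do not improve the order of the error that $m$ full gradients give on their own.

Three questions remain open. First, for $T$ much larger than $\sqrt m$, the minimax error lies between our bound, of order $T^{-1/2}m^{-1/4}$, and the upper bound $O((m+T)^{-1/2})$ obtained from the better of the two oracles. We have not closed this gap. Second, our dimension is very large and grows with $N$, so the theorem does not constrain methods whose number of sample evaluations grows with the dimension. Third, Lemma~\ref{lem:generic} relies on offsets that the algorithm cannot learn exactly. We do not know whether the bound survives exact function values, proximal queries, or explicit descriptions of the sampled losses.

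\appendix

\section{Proof of Lemma~\ref{lem:generic}}

Define the \emph{outcome} of a query to consist of its type (a full call, or an evaluation together with its index), the active terms of all $n$ losses, and the $B$ extra bits. Let $\Omega$ be the set of all formal sequences of fewer than $Q$ outcomes, whether or not they can occur. The sets $\cP$ and $\Omega$, the dimension $K$ and the vectors $\g_{p,i}$ depend only on $k,\eps,N,B$. In particular, they do not depend on $\rho,\tau,\delta,d$ or on the random offsets.

Each $\omega\in\Omega$ determines a subspace $V(\omega)$ by the rule that defines $V_t$. Give the algorithm the answers prescribed by $\omega$, and let $\w(\omega)$ be its next point. If $\omega$ does not match the types of its queries, or there is no next point in the unit ball, set $\w(\omega)=0$. Then $\w(\omega)$ is a function of the restriction of $U$ to $V(\omega)$ alone. Let $\z(\omega)$ be the projection of $U^\top\w(\omega)$ onto $V(\omega)$. In the actual run, every $(\w_t,\z_t)$ equals $(\w(\omega),\z(\omega))$ for some $\omega$. It is therefore enough to obtain (G1)--(G3) for all $\omega\in\Omega$ at once.

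\emph{(G3).} Condition on $U$, which fixes every $\z(\omega)$. The function maximized by $[y]$ is concave. For $y\ge0$, its increment from $j\gamma$ to $(j+1)\gamma$, $j\ge0$, is $\gamma\big(y-(j+\frac12+\zeta)\gamma\big)$, and its increment from $-\gamma$ to $0$ is at least $\gamma^2/2\ge\gamma\rho$. The case $y<0$ is symmetric. So (G3) holds for $y$ unless $|y|$ is within $\rho$ of a threshold, which has probability at most $4\rho/\gamma$ over $\zeta$. Choose $\rho\le\gamma/2$ with $4|\Omega|K\rho/\gamma\le1/6$. Then choose $\tau$ with $4\tau Q<\eta\gamma\rho$.

\emph{(G2).} Each difference in (G2) contains a term $\pm\tau\xi_p$ that is independent of the rest of that difference. It lies in $[-4\delta,4\delta]$ with probability at most $16\delta/\tau$. Choose $\delta\le\gamma$ with $16|\Omega|n(|\cP|+1)^2\delta/\tau\le1/6$.

\emph{(G1).} Condition on the restriction of $U$ to $V(\omega)$. The restriction of $U$ to $V(\omega)^\perp$ is then a uniformly random isometry into $(UV(\omega))^\perp$, a space of dimension at least $d-K$. Since $\|\w(\omega)\|\le1$,
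\[
\E\|U^\top\w(\omega)-\z(\omega)\|^2\le\frac K{d-K}.
\]
Choose $d>K$ with $|\Omega|K/\big((d-K)\delta^2\big)\le1/6$ and apply Markov's inequality.

By a union bound, the total probability of failure is at most $1/2$.\qed

\section{Proof of Lemma~\ref{lem:tags}}

Since $\z\in V_t$, we can write $\z=\sum_{p,j}\alpha_{p,j}\g_{p,j}$, where $\alpha_{p,j}=0$ unless $(p,j)$ has been observed. Let
\[
\hat y_{q,j}=\alpha_{q,j}+\frac12\sum_{p\text{ with pointer }(\sigma,q)}\sigma\,\alpha_{p,j}.
\]
This is the coordinate of $\z$ along $\be_{q,j}$ without the contribution of the records. Part (b) follows directly from~\eqref{eq:g}.

A piece has at most one pointer, and it points within its own stage. Hence, for all $l$ and $j$,
\begin{equation}\label{eq:dominance}
\sum_{q\text{ of stage }l}|\hat y_{q,j}|\ \ge\ \frac12\sum_{p\text{ of stage }l}|\alpha_{p,j}|.
\end{equation}
Since $\dd{\bu_{l,j}}{\z}=\sum_{p\text{ of stage }l}\alpha_{p,j}$, this proves (a).

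For $j\notin S$, at most $k/2$ pairs $(p,j)$ have been observed in an unpaid stage. Each contributes to at most two of the numbers $\hat y_{q,j}$. This proves (c).

The vector $y$ and the records of observed pieces are supported on the at most $M$ live pairs. Therefore $\|y\|_1\le\sqrt M$ and $\|y-\hat y\|_1\le2\eta\sqrt M\|\alpha\|_1$. Summing~\eqref{eq:dominance} over $l$ and $j$ gives
\[
\|\alpha\|_1\le2\|\hat y\|_1\le2\sqrt M+4\eta\sqrt M\|\alpha\|_1 .
\]
As $4\eta\sqrt M\le1/2$, we obtain $\|\alpha\|_1\le4\sqrt M$, and so $\|y-\hat y\|_1\le8\eta M=\gamma/4$.\qed

\section{Proof of Lemma~\ref{lem:select}}

Let $p=(D,l,c,\pi)$, and suppose that $(p,i)$ is not live. By~\eqref{eq:dead},
\begin{equation}\label{eq:fresh}
\phi_{p,i}(\z)=\dd{\bu_{l,i}}{\z}+\frac\sigma2\dd{\br_{q,i}}{\z}-l\Delta+\Psi(c)-\theta_p\ \le\ s_{l,i}-l\Delta+\Psi(c),
\end{equation}
where the pointer term is absent if $\pi$ is empty. By (I1), this applies to every piece of depth $t$.

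If the maximum in the definition of $s_{l,i}$ is zero, let $\pi^\circ$ be empty. Otherwise it is attained at some $q$ for which $(q,i)$ is live, so $q$ has depth less than $t$. In that case let $\pi^\circ=(\operatorname{sign}\dd{\br_{q,i}}{\z},q)$. The support of $c^*$ also involves only pieces of depth less than $t$. Hence $p^\circ=(t,l,c^*,\pi^\circ)$ is a piece, and
\begin{equation}\label{eq:competitor}
\phi_{p^\circ,i}(\z)\ge s_{l,i}-l\Delta+\Psi(c^*)-4\tau Q .
\end{equation}
Since $4\tau Q\le\gamma$, this proves (a).

Now let $p$ be as in (b). We compare it with three pieces of depth $t$.
\begin{itemize}
\item If $c\ne c^*$, then (G3) gives $\Psi(c)\le\Psi(c^*)-\eta\gamma\rho$. By~\eqref{eq:small}, \eqref{eq:fresh} and~\eqref{eq:competitor}, $p^\circ$ would have a larger value than $p$. So $c=c^*$, and~\eqref{eq:fresh} gives the stated upper bound.
\item If $p$ pointed to some $q$ with $(q,i)$ not live, its pointer term would vanish while $\theta_p\ge2\tau Q$. The piece of depth $t$ with stage $l$, record $c^*$ and an empty pointer has $\theta\le\tau(Q+\frac12)$, and would have a larger value.
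\item It follows that $(t,l,c^*,\pi)$ is a piece. If $D>t$, its value would exceed that of $p$ by at least $\tau/2$.
\end{itemize}
Since $p$ is active, this proves (b).\qed

\end{document}
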